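# Pooling Deep Codes: How Many Features a Linear Readout Needs for Smooth Maxima

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep coding network represents an image by coding its local descriptors and pooling each code coordinate. Lin, Zhang, Zhu and Yu left the design of a better pooling scheme open. We determine what any pooling followed by a linear readout can achieve, in the worst case, when the target is the maximum of an $s$-smooth function on $[0,1]^m$ over a bag of at most $k\ge2$ descriptors. Fix $m$ and $s$, and put $n=\lfloor\epsilon^{-m/s}\rfloor$. For small error $\epsilon$, the logarithm of the least number of features has order $k\log n$ if $k\le\log n$, order $\sqrt k\log^{3/2}(en/k)$ if $\log n\le k\le n$, and order $\sqrt n$ if $k\ge n$. Max pooling over random unions of codewords attains these orders. The lower bound applies even to the number of *nonzero* features per descriptor. Thus coordinatewise pooling of a code of bounded sparsity has an error floor that no codebook size removes. We also give an exponential lower bound, not known to be sharp, for linear classification of multi-part models.

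## 1 Introduction

Local coordinate coding turns the approximation of a smooth function into a linear problem [16]. The deep coding network of [11] attaches a second codebook to each anchor point and improves the approximation error from second to third order. These guarantees concern a single input vector. An image, however, is a bag of descriptors, whose codes must be pooled before a linear function is applied. The image experiments in [11] take the maximum of each coordinate. The authors suspect that this is not the best choice, and they pose the problem of finding a pooling scheme suited to the hierarchy.

This paper treats that problem by function approximation. We take the usual multiple-instance target [7], in which an image scores as highly as its best descriptor does under an unknown smooth function. For this target we find the optimal number of pooled features, up to a constant in the exponent, for every smoothness and every bag size at least two.

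The result has two consequences for hierarchical codes. First, as long as coordinates are pooled separately, accuracy is limited by the number of features that one descriptor activates. Neither larger codebooks nor a different pooling operator can remove this limit. Second, the maximum is an optimal operator once it is taken over groups of codewords as well as over descriptors.

Earlier analysis of pooling compares operators under statistical models of the features [3], and pooling over groups of features has been used in practice [10]. The closest mathematical work concerns the maximum of a *linear* function over $k$ unit vectors in high dimension. For finite data sets, dimension $k^{O(1/\epsilon^2)}$ suffices up to logarithmic factors [6]. Jayaram [8] proved a lower bound using Sherstov's pattern matrix method [15], and [9] nearly closed the gap for large $k$. Their hard instances use growing dimension, whereas our dimension is fixed and the difficulty comes from the function class.

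Our lower bound on scores uses the same method. For unbounded bags it is essentially Razborov's bound for set disjointness [13], which is matched in the Boolean setting by [1]. The main new work is the matching upper bound. It handles real-valued smooth targets and all bag sizes with max-pooled features, and it loses no logarithmic factor in the exponent. To our knowledge the resulting law has not appeared before.

## 2 Pooling and Approximation of Bag Scores

This section sets up the model and states the results. Descriptors are parametrized by $X=[0,1]^m$, which may be viewed as a chart of the data manifold. The positive constants $c,C$ depend only on $m$ and $s$ and may change between occurrences. Numbered constants stay fixed.

**Definition 2.1 (Smooth Bag Scores)** *Let $s>0$ and $q=\lceil s\rceil-1$. The class $\mathcal F$ consists of the functions on $X$ whose partial derivatives of orders $0,\dots,q$ are bounded by $1$, and whose derivatives of order $q$ are $(s-q)$-Hölder with constant $1$ in $\|\cdot\|_\infty$. For $k\le\infty$, a $k$-bag is a nonempty finite set $S\subset X$ with $|S|\le k$. Its score is*
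$$M_f(S)=\max_{x\in S}f(x).$$

The Lipschitz Hessian setting of [11] corresponds to $s=3$. Every $f\in\mathcal F$ satisfies
$$|f(x)-f(x')|\le m\|x-x'\|_\infty^{\min(s,1)}.\tag{1}$$
By Taylor's theorem, on a cube of side $h$ it is within $C_0h^s$ of a polynomial of degree at most $q$, where $C_0\ge1$.

**Definition 2.2 (Pooled Representations)** *A representation is any map $\Phi$ from $k$-bags to $\mathbb R^N$.*

- *It is $\epsilon$-accurate if for each $f\in\mathcal F$ there are $w_0,w$ with $|M_f(S)-w_0-w^\top\Phi(S)|\le\epsilon$ for all $k$-bags $S$.*
- *It is $r$-sparse, where $r\ge1$, if each $x\in X$ has a set $I(x)$ of at most $r$ coordinates such that $\Phi_j(S)=0$ whenever $j\notin\bigcup_{x\in S}I(x)$.*
- *It is a union pooling if $\Phi_j(S)=\max_{x\in S}\mathbf 1_{B_j}(x)$ for some sets $B_1,\dots,B_N\subset X$.*

Every representation is $N$-sparse. A code with at most $r$ nonzero entries yields an $r$-sparse representation under coordinatewise maxima, averages, norms, or any other rule that sends zeros to zero. The sets $B_j$ that we construct will be unions of regions belonging to many codewords.

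Put
$$n=\lfloor\epsilon^{-m/s}\rfloor,\qquad \kappa=\min(k,n),\qquad \Lambda=\log\frac{en}{\kappa},\qquad \Psi=\Psi(\epsilon,k)=\Lambda\min\{\kappa,\sqrt{\kappa\Lambda}\}.$$
Since $\kappa,\Lambda\ge1$, we have
$$\Psi\ge\Lambda\sqrt\kappa\ge\tfrac12\log n,\qquad \Psi\ge\min(\kappa,\Lambda)^2.\tag{2}$$

**Theorem 2.1 (Optimal Pooling)** *There is $\epsilon_0=\epsilon_0(m,s)>0$ such that the following hold for all $0<\epsilon\le\epsilon_0$ and $2\le k\le\infty$.*

*(a) Some $\epsilon$-accurate union pooling has $N\le e^{C\Psi}$.*

*(b) Every $\epsilon$-accurate $r$-sparse representation has $r\ge e^{c\Psi}$, whatever its dimension. In particular, every $\epsilon$-accurate representation has $N\ge e^{c\Psi}$.*

The exponent has three regimes.

| Bag size | Order of $\Psi$ |
|---|---|
| $2\le k\le\log n$ | $k\log n$ |
| $\log n\le k\le n$ | $\sqrt k\,\log^{3/2}(en/k)$ |
| $k\ge n$ | $\sqrt n$ |

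For unbounded bags, the best error with $N$ features is therefore of exact order $(\log N)^{-2s/m}$. For single descriptors, piecewise polynomials give error $O(N^{-s/m})$ with bounded sparsity. This is why part (b) requires $k\ge2$.

Now consider the encoders of [11] on descriptors in $\mathbb R^d$. Their coefficients are nonnegative, and their objectives and remaining constraints depend only on the reconstruction and the coefficient sum. By Carathéodory's theorem, each coding problem has a minimizer with at most $d+1$ nonzero coefficients. Only children of active anchors contribute features. With such minimizers, an $L$-layer network activates at most $\sum_{l=1}^L(d+1)^l\le(d+2)^L$ features.

**Corollary 2.1 (Error Floor)** *Suppose such an $L$-layer network, with any codebooks and any coordinatewise pooling that sends zeros to zero, is $\epsilon$-accurate on $k$-bags. If $k\ge2$, then $\epsilon\ge c(d+2)^{-CL}$. If $k\ge C(L\log(d+2))^2$, then*
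$$\epsilon\ge c\,\bigl(L\log(d+2)\bigr)^{-2s/m}.$$

*Proof.* We may assume $\epsilon\le\epsilon_0$. Part (b) gives $\Psi\le CL\log(d+2)$. The first claim follows from $\Psi\ge\frac12\log n$. For the second, $\Psi\ge\sqrt\kappa$ forces $\kappa<k$, so $n=\kappa\le\Psi^2$. ∎

Conversely, the optimal pooling can be placed on top of any sufficiently local code, such as the leaves of a fine quantization tree.

**Corollary 2.2 (Pooling Across Codewords)** *Let $\epsilon\le\epsilon_0$ and $k\ge2$. Suppose each descriptor activates between $1$ and $r$ features of a code, and each feature has support of $\ell_\infty$-diameter at most $(\epsilon/m)^{1/\min(s,1)}$. Then there are at most $e^{C\Psi(\epsilon,rk)}$ groups of features such that recording which groups have an active member in the bag is $2\epsilon$-accurate on $k$-bags.*

*Proof.* Choose a point $v_i$ in each nonempty support. The points belonging to the features active on $S$ form an $rk$-bag. By (1), its score is within $\epsilon$ of $M_f(S)$. Apply part (a) to $rk$-bags and use the groups $\{i:v_i\in B_j\}$. ∎

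Theorem 2.1 concerns values, as do the bounds in [11]. The *sign* of a single score with margin $\epsilon$ is easier. It suffices to max-pool the indicators of a fine grid, sum over the cells on which $f>0$, and subtract $1/2$. Classification becomes hard when several parts must occur together.

A *part model* is a list of functions $f_i\in\mathcal F$. It calls a bag positive if $\min_iM_{f_i}(S)\ge\epsilon$, and negative if $\min_iM_{f_i}(S)\le-\epsilon$.

**Theorem 2.2 (Linear Classification)** *Let $\epsilon$ be sufficiently small and put $p=\lceil\epsilon^{-m/(2s+\min(s,2))}\rceil$. Let $\Phi$ be an $r$-sparse representation of all finite bags. Suppose that for each model with at most $p$ parts, some affine function of $\Phi$ is positive on all positive bags and negative on all negative bags. Then $r\ge e^{cp}$.*

At $s=3$ and with unbounded bags, the least $\log r$ thus has order $\epsilon^{-m/6}$ for scores, and order at least $\epsilon^{-m/8}$ for these labels.

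## 3 Union Pooling

We now prove Theorem 2.1(a). We describe the level sets of $f$ with a two-layer dictionary, build tests for whether a bag meets them, and combine the tests across scales. The final pools are sampled from a distribution that does not depend on $f$.

### 3.1 Two-Layer Dictionary

The first layer at level $\ell$ partitions $X$ into $n_\ell=2^{m\ell}$ dyadic cells of side $h=2^{-\ell}$. The second layer consists of nonempty subsets of these cells, called *patches*. When $s>1$, specifying a patch to the required accuracy can take order $\ell$ bits. Paying that much in every cell would lose a logarithm. The next lemma shows that expensive cells are rare.

**Lemma 3.1 (Most Patches Are Cheap)** *For each $\ell\ge0$ there are families of patches $\mathcal D_{\ell,0}\subset\mathcal D_{\ell,1}\subset\cdots$ with $|\mathcal D_{\ell,g}|\le n_\ell e^{C(g+1)}$ and the following property. For each $f\in\mathcal F$ and $t\in[-1,1]$ there is a family $\mathcal A$ of patches, at most one per cell, such that*
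$$\{f>t+C_1h^s\}\subset\bigcup_{B\in\mathcal A}B\subset\{f>t\},\tag{3}$$
$$|\mathcal A\setminus\mathcal D_{\ell,g}|\le C_2n_\ell2^{-g}\quad\text{for every integer }g\ge0.\tag{4}$$
*Here $C_1\ge2$ and $C_2\ge1$.*

*Proof.* Consider a cell $Q$. If $f-t$ has no zero on the closure $\bar Q$, take the patch $Q$ when $f>t$ there, and take no patch when $f<t$.

Otherwise, write a Taylor polynomial of $(f-t)/h^s$ in coordinates that identify $\bar Q$ with the unit cube, and round its coefficients to integers. The result $P_Q$ satisfies $|(f-t)/h^s-P_Q|\le C_1/2$ on $\bar Q$, for a suitable $C_1$. Take the patch $\{x\in Q:P_Q(x)>C_1/2\}$ if it is nonempty. This gives (3).

Let $\mathcal D_{\ell,g}$ consist of the cells and all nonempty sets $\{x\in Q:P(x)>C_1/2\}$, where $P$ has degree at most $q$ and integer local coefficients bounded by $C_32^{gs}$. This family has the stated size.

Put $\eta=C_0(2^gh)^s$. Call $Q$ *steep* if $f-t$ has a zero on $\bar Q$ and $\max_{\bar Q}|f-t|>3\eta$. All norms on polynomials of degree at most $q$ are equivalent. Hence, for large enough $C_3$, the patch of any cell that is not steep lies in $\mathcal D_{\ell,g}$. It remains to count steep cells. There are none if $g>\ell$, because $|f-t|\le2$.

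Suppose $g\le\ell$. Fix a dyadic cube $R$ of side $2^gh$, and a polynomial $T$ of degree at most $q$ within $\eta$ of $f-t$ on $\bar R$. On a steep cell $Q\subset R$,
$$\mu:=\max_{\bar Q}|T|>2\eta\ge2\min_{\bar Q}|T|.$$
Thus $\max_{\bar Q}|\partial_iT|\ge\mu/(2mh)$ for some $i$. A polynomial of bounded degree has at least half its maximal absolute value on a fixed fraction of a cube, since equivalence of norms bounds its gradient. Therefore a fraction at least $c$ of $Q$ lies in one of the sets
$$E_i=\{x\in R:\ \partial_iT(x)\ne0,\ |T(x)|\le4mh|\partial_iT(x)|\}.$$

Restrict $T$ to a line parallel to axis $i$ that meets $E_i$. The restriction is nonconstant, and $T'/T=\sum_\zeta(x_i-\zeta)^{-1}$, where $\zeta$ runs over at most $q$ complex roots. Every point of $E_i$ on the line is therefore within $4mqh$ of a root. So the line meets $E_i$ in length at most $8mq^2h$, and
$$\operatorname{vol}(E_i)\le8mq^22^{-g}\operatorname{vol}(R).$$
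Summing over $i$ and $R$ shows that the fraction of steep cells is at most $C2^{-g}$. ∎

### 3.2 Threshold Tests

For $B\subset X$, let $y_B(S)=1-\max_{x\in S}\mathbf 1_B(x)$. Then $y_\emptyset=1$ and $y_By_{B'}=y_{B\cup B'}$.

Let $\pi$ be a finitely supported distribution on subsets of $X$. We say that a function $G$ of bags has *weight at most $W$ under $\pi$* if
$$G=\mathbb E_{B\sim\pi}[a(B)y_B]\quad\text{for some function }a\text{ with }|a|\le W.$$
Under a fixed distribution, weight obeys the triangle inequality. There is also a **product rule**. If $G$ and $G'$ have weights at most $W$ and $W'$ under $\pi$ and $\pi'$, then $GG'$ has weight at most $WW'$ under the law of $B\cup B'$, where $B\sim\pi$ and $B'\sim\pi'$ are independent. To see this, take the conditional expectation of $a(B)a'(B')$ given the union.

Write $\deg_\delta(\mathrm{OR}_K)$ for the least degree of a real polynomial within $\delta$ of $\mathrm{OR}$ on $\{0,1\}^K$. We use the theorem of Buhrman, Cleve, de Wolf and Zalka [4] (see also [5]):
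$$\deg_{2^{-u}}(\mathrm{OR}_K)=\Theta(\sqrt{Ku})\qquad(2\le u\le K).\tag{5}$$
Applying such polynomials to unions of events goes back to approximate inclusion–exclusion [12].

**Lemma 3.2 (Testing a Subfamily)** *Let $\mathcal D$ be a finite nonempty family of nonempty sets, let $K\ge1$ be an integer, and let $u\ge1$. There is a distribution $\pi$ such that each $\mathcal A\subset\mathcal D$ has a test $G$ with these properties. If $S$ meets no member of $\mathcal A$, then $G(S)=1$. If it meets between $1$ and $K$ members, then $|G(S)|\le2^{-u}$. The weight of $G$ under $\pi$ is at most*
$$\exp\bigl(C\min\{K,\sqrt{Ku}\}\log(2+|\mathcal D|/K)\bigr).$$

*Proof.* There is a univariate polynomial $U$ of degree $1\le D\le\min\{K,C\sqrt{Ku}\}$ with $U(0)=1$ and $|U(j)|\le2^{-u}$ for $j=1,\dots,K$. If $u+1\le K$, symmetrize the approximant in (5) with error $2^{-u-1}$, subtract it from $1$, and normalize at zero. Otherwise interpolate exactly.

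Write $U(z)=\sum_j\beta_j(z/K)^j$ and let $\nu=\lfloor K/D\rfloor\ge K/(2D)$. Lagrange interpolation at $0,\nu,\dots,D\nu$, where $|U|\le1$, gives
$$\sum_j|\beta_j|\le\sum_{i=0}^D\frac{(2K/\nu)^D}{i!\,(D-i)!}\le\frac{(8D)^D}{D!}\le(8e)^D.$$

Let $\pi_0$ put mass $1/2$ on $\emptyset$ and spread the rest uniformly over $\mathcal D$. Under $\pi_0$, the constant $1$ has weight at most $2$, and the count $Z=\sum_{B\in\mathcal A}(1-y_B)$ has weight at most $2|\mathcal D|$. Let $\pi$ be the law of the union of $D$ independent draws from $\pi_0$. Apply the product rule to each term $(Z/K)^j1^{D-j}$. It follows that $G=U(Z)$ has weight at most $(8e)^D(2+2|\mathcal D|/K)^D$. ∎

**Lemma 3.3 (Single-Scale Test)** *Fix $\ell$, $k$ and $u\ge1$, and put $K=\min(k,n_\ell)$ and $\lambda=\log(en_\ell/K)$. There is a distribution $\pi$ such that each $f\in\mathcal F$ and $t\in[-1,1]$ have a test $G$ of weight at most $\exp(C\lambda\min\{K,\sqrt{Ku}\})$ under $\pi$. On $k$-bags it satisfies $|G|\le1$ and*
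$$G(S)=1\ \text{ if }M_f(S)\le t,\qquad |G(S)|\le2^{-u}\ \text{ if }M_f(S)>t+C_12^{-\ell s}.$$

*Proof.* Take $\mathcal A$ from Lemma 3.1, and put $g_i=\lceil\log_2(C_2n_\ell/K)\rceil+i$ for $i\ge0$. Place each member of $\mathcal A$ in a class $\mathcal A_i$, where $i$ is the first index for which it lies in $\mathcal D_{\ell,g_i}$.

The members of $\mathcal A$ are disjoint, so a $k$-bag meets at most $K_0=K$ members of $\mathcal A_0$. For $i\ge1$, (4) gives $|\mathcal A_i|\le K_i:=\lfloor K2^{1-i}\rfloor$. Keep the finitely many indices with $K_i\ge1$. For these, $K_i\ge K2^{-i}$, and hence
$$\log(2+|\mathcal D_{\ell,g_i}|/K_i)\le C(\lambda+i).$$

Apply Lemma 3.2 to each $\mathcal A_i\subset\mathcal D_{\ell,g_i}$ with parameters $K_i,u$, and multiply the tests. The distribution given by the product rule does not depend on $f$ or $t$. The logarithm of the weight is at most
$$C\min\{K,\sqrt{Ku}\}\sum_{i\ge0}2^{-i/2}(\lambda+i)\le C\lambda\min\{K,\sqrt{Ku}\}.$$
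On $k$-bags, the product equals $1$ if the bag misses every member of $\mathcal A$, and has absolute value at most $2^{-u}$ otherwise. Now use (3). ∎

### 3.3 Multi-Scale Extension

A test at a threshold far below the true score must be very reliable, because there are many such thresholds. But a large gap is already visible at a coarse level, where reliability is cheap.

**Lemma 3.4 (Approximation in Expectation)** *There is a distribution $\pi$ such that each $f\in\mathcal F$ has a function $F_f$ of weight at most $e^{C\Psi}$ under $\pi$ with $|M_f-(1-F_f)|\le C\epsilon$ on $k$-bags.*

*Proof.* Let $J$ be the least level with $2^{-Js}\le\epsilon$, so that $n\le n_J\le Cn$. Let $\ell_0$ be the largest level with $n_{\ell_0}\le\kappa$. Then $0\le J-\ell_0\le C\Lambda$. Put $u_\ell=1+2s(J-\ell)$.

For a threshold $t$, let $G_t$ be the product of the following tests from Lemma 3.3: one at each level $\ell\le\ell_0$ with $u=u_\ell$, and one at level $J$ with $u=u_{\ell_0}$. All the $G_t$ use the same distribution $\pi$.

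The last test has $\kappa\le K\le C\kappa$ and $\lambda,u\le C\Lambda$. It contributes at most $C\Psi$ to the logarithm of the weight. The other tests have $K=n_\ell$ and $\lambda=1$. By (2), together they contribute at most
$$C\sum_{\ell\le\ell_0}\sqrt{n_\ell u_\ell}\le C\sqrt\kappa\sum_{j\ge0}2^{-mj/2}\sqrt{\Lambda+j}\le C\sqrt{\kappa\Lambda}\le C\Psi.$$

Fix a $k$-bag $S$ and put $\Delta=M_f(S)-t$. If $\Delta\le0$, then $G_t(S)=1$. If $\Delta>0$, we claim that
$$|G_t(S)|\le\min\{1,C\epsilon^2/\Delta^2\}.\tag{6}$$
For $\Delta\le C_12^{-Js}$ this follows from $|G_t|\le1$. Otherwise let $\ell\le J$ be least with $\Delta>C_12^{-\ell s}$. Since $\Delta\le2\le C_1$, we have $\ell\ge1$ and $\Delta\le C_12^{s}2^{-\ell s}$. Use the test at level $\ell$ if $\ell\le\ell_0$, and the test at level $J$ if $\ell>\ell_0$. In both cases $|G_t(S)|\le2^{-2s(J-\ell)}$, which gives (6).

Finally, put $\tau=2/\lceil1/\epsilon\rceil$ and $t_i=-1+i\tau$ for $1\le i\le\lceil1/\epsilon\rceil$. Define $F_f=\tau\sum_iG_{t_i}$. Its weight is at most $2e^{C\Psi}$. The terms with $t_i\ge M_f(S)$ sum to within $\tau$ of $1-M_f(S)$. By (6), the remaining terms have total absolute value at most
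$$\tau+\tau\sum_{j\ge1}\frac{C\epsilon^2}{(j\tau)^2}\le C\epsilon.\qquad∎$$

### 3.4 Sampling the Pools

We finish with Maurey's sampling argument, familiar from [2]. By (1), there are a grid $V\subset X$ with $|V|\le\epsilon^{-C}$ and a rounding map $\rho:X\to V$ that changes every $f\in\mathcal F$ by at most $\epsilon$. Choose an $\epsilon$-net $\mathcal F'\subset\mathcal F$ for the maximum norm on $V$, with $|\mathcal F'|\le(3/\epsilon)^{|V|}$.

Write $F_f=\mathbb E_\pi[a_f(B)y_B]$ with $|a_f|\le W=e^{C\Psi}$. Draw $B_1,\dots,B_N$ independently from $\pi$. For fixed $f$ and $S$, Hoeffding's inequality gives
$$\Pr\Bigl[\Bigl|\frac1N\sum_ja_f(B_j)y_{B_j}(S)-F_f(S)\Bigr|>\epsilon\Bigr]\le2e^{-N\epsilon^2/(2W^2)}.$$
There are at most $(6/\epsilon)^{|V|}$ pairs with $f\in\mathcal F'$ and $S\subset V$. Some sample of size
$$N=\lceil CW^2\epsilon^{-2}|V|\log(6/\epsilon)\rceil$$
therefore works for all of them. By (2), $\log(1/\epsilon)\le C\Psi$, so $N\le e^{C\Psi}$.

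The union pooling with sets $\rho^{-1}(B_j)$ has coordinates $1-y_{B_j}(\rho(S))$. By Lemma 3.4 it is $C\epsilon$-accurate for all of $\mathcal F$ and all $k$-bags. Replacing $\epsilon$ by $\epsilon/C$ changes $\kappa$ by a bounded factor and $\Lambda$ by a bounded amount, so it changes $\Psi$ by a bounded factor. This proves Theorem 2.1(a). ∎

## 4 Lower Bounds

Both lower bounds use one observation about sparsity. On bags drawn from a fixed set of $M$ points, an $r$-sparse representation uses at most $Mr$ coordinates. Any matrix of affine readouts on those bags has rank at most $Mr+1$.

Both also use bump functions. Fix a $C^\infty$ function $\varphi:\mathbb R^m\to[0,1]$ supported in $(-\frac12,\frac12)^m$, with $\varphi(0)=1$ and $\varphi(\xi)\le1-\|\xi\|_\infty^2$ on that cube. Scaling and disjointness of supports give a constant $c_0\in(0,\frac12]$ such that
$$\Delta\sum_j\varphi\Bigl(\frac{x-x_j}{H}\Bigr)\in\tfrac12\mathcal F\tag{7}$$
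whenever $H\le1$, $0<\Delta\le c_0H^s$, and the points $x_j$ are $H$-separated in $\|\cdot\|_\infty$. In particular, if $1\le M\le(c_0/\Delta)^{m/s}$, there are $M$ points on which $\mathcal F$ realizes every pattern of values in $\{0,\Delta\}$.

### 4.1 Bag Scores

The following lemma is a form of Sherstov's pattern matrix bound [15, Theorem 8.1]. We include his argument in our normalization.

**Lemma 4.1 (Pattern Matrices)** *Index rows by $a\in\{0,1\}^{K\times b}$ and columns by $(v,\sigma)\in[b]^K\times\{0,1\}^K$, and put $a_v=(a_{i,v_i})_{i\le K}$. Let $0<\delta<1/4$ and $D=\deg_{2\delta}(\mathrm{OR}_K)$. Any matrix $A$ entrywise within $\delta$ of $\mathrm{OR}(a_v\oplus\sigma)$ has rank at least $\delta^2b^D/4$.*

*Proof.* By duality, there is a function $\psi$ on $\{0,1\}^K$ that is orthogonal to all polynomials of degree below $D$ and satisfies $\sum|\psi|=1$ and $\sum\psi\cdot\mathrm{OR}>2\delta$. Put $\Gamma(a;v,\sigma)=2^K\psi(a_v\oplus\sigma)$. With uniform probability measures on rows and columns, $\mathbb E[\Gamma A]\ge\delta$.

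Expand $2^K\psi=\sum_{|T|\ge D}\alpha_T\chi_T$ in characters, where $|\alpha_T|\le1$. For a function $g$ of the row, with Fourier coefficients $\hat g$,
$$\mathbb E_a[\Gamma g]=\sum_{|T|\ge D}\alpha_T\chi_T(\sigma)\,\hat g(\{(i,v_i):i\in T\}).$$
Each argument of $\hat g$ determines $T$ and occurs with probability at most $b^{-|T|}$ over $v$. By Parseval's identity, the $L^2$ operator norm of $\Gamma$ is at most $b^{-D/2}$. In the same normalization, $|A|\le2$ bounds the trace norm of $A$ by $2\sqrt{\operatorname{rank}A}$. Hence $\delta\le2b^{-D/2}\sqrt{\operatorname{rank}A}$. ∎

*Proof of Theorem 2.1(b).* We use bumps taller than $\epsilon$. Fewer of them fit in $X$, but they must be resolved to a smaller relative error. Put
$$u=\min\{1,s/(2m)\}\cdot\min(\kappa,\Lambda),\qquad\delta=2^{-u-3},\qquad\Delta=\epsilon/\delta.$$
Since $um/s\le\Lambda/2$ and $n=\kappa e^{\Lambda-1}$, there is a constant $c_1\in(0,1]$ with
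$$(c_0/\Delta)^{m/s}\ge2c_1\kappa e^{\Lambda/2}.$$

Choose a constant $\Lambda_0$ such that $\lfloor c_1e^{\Lambda/2}\rfloor\ge\max(2,e^{\Lambda/4})$ for all $\Lambda\ge\Lambda_0$. If $\Lambda\ge\Lambda_0$, set $K=\kappa$ and $b=\lfloor c_1e^{\Lambda/2}\rfloor$. Otherwise set $K=\lfloor c_1\kappa/2\rfloor$ and $b=2$; in this case $\kappa\ge ne^{-\Lambda_0}$ and $u\le\Lambda_0$. For small $\epsilon$, both choices satisfy
$$\max(2,u,c\kappa)\le K\le\kappa,\qquad\log b\ge c\Lambda,\qquad2Kb\le(c_0/\Delta)^{m/s}.$$

By (7), there are $2Kb$ points $x_{i,j,z}$, with $i\in[K]$, $j\in[b]$ and $z\in\{0,1\}$, and functions $f_a\in\mathcal F$ such that $f_a(x_{i,j,z})=\Delta\cdot(a_{ij}\oplus z)$. The $k$-bag $\{x_{i,v_i,\sigma_i}:i\le K\}$ has score $\Delta\cdot\mathrm{OR}(a_v\oplus\sigma)$ under $f_a$. Divide the readouts by $\Delta$ and apply Lemma 4.1. This gives
$$3Kbr\ge2Kbr+1\ge\delta^2b^D/4,\qquad D=\deg_{2^{-u-2}}(\mathrm{OR}_K).$$

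An affine function approximates $\mathrm{OR}_2$ with error at least $1/4$, so $D\ge2$. By (5) and monotonicity in the error, $D\ge c\sqrt{K\min(K,u+2)}\ge c\sqrt{Ku}$. Therefore $(D-1)\log b\ge c\Psi$, and
$$\log r\ge c\Psi-(2u+6)\log2-\log(12K).$$
By (2), $u\le\sqrt\Psi$ and $K\le\Psi^2$. Moreover $\Psi\to\infty$ as $\epsilon\to0$, uniformly in $k$. The subtracted terms are thus $o(\Psi)$, and the claim follows. ∎

### 4.2 Bag Labels

Razborov and Sherstov [14] proved the following. Suppose a real matrix, indexed by pairs $a,z\in\{0,1\}^{P\times P^2}$, is positive where
$$\bigwedge_{i\le P}\ \bigvee_{j\le P^2}(a_{ij}\wedge z_{ij})\tag{8}$$
is true and negative where it is false. Then its rank is $2^{\Omega(P)}$.

Embedding (8) with disjoint bumps gives the exponent $m/(3s)$. When $s>2$, we improve on this by letting the bumps of different parts overlap.

*Proof of Theorem 2.2.* Put
$$b=\bigl\lfloor(c_0/(2\epsilon))^{1/(2s+\min(s,2))}\bigr\rfloor,\qquad P=b^m.$$
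Then $cp\le P\le p$ for small $\epsilon$. Consider the $P^3$ points
$$x_{ij}=i/b^3+j/b^2,\qquad i\in\{0,\dots,b-1\}^m,\quad j\in\{0,\dots,b^2-1\}^m.$$
They are $b^{-3}$-separated, and those with a common $i$ are $b^{-2}$-separated. Given bits $a_{ij}$, define
$$f_i(x)=\epsilon-\Delta+\Delta\sum_ja_{ij}\,\varphi\Bigl(\frac{x-x_{ij}}H\Bigr),$$
where $(H,\Delta)=(b^{-3},2\epsilon)$ if $s\le2$, and $(H,\Delta)=(b^{-2},2\epsilon b^2)$ if $s>2$. In both cases $\Delta\le c_0H^s$, so $f_i\in\mathcal F$ by (7).

We have $f_i(x_{ij})=\epsilon$ when $a_{ij}=1$. At every other grid point $f_i\le-\epsilon$. Indeed, for $s\le2$ all the bumps of $f_i$ vanish there. For $s>2$ at most one is nonzero, and its value is at most $1-b^{-2}$.

A bag of grid points with indicator vector $z$ is therefore positive if (8) holds and negative otherwise. The separating readouts form a matrix of rank at most $P^3r+1$. Adding a negative column for $z=0$ raises the rank by at most one. Hence $P^3r+2\ge2^{cP}$, which proves the theorem. ∎

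## 5 Conclusion

For worst-case linear approximation of smooth maxima, with dimension and smoothness fixed and $k\ge2$, the optimal number of pooled features is $e^{\Theta(\Psi)}$. Max pooling attains this order in the exponent when its pools combine codewords from many cells and scales. Coordinatewise pooling of a code of bounded sparsity cannot drive the error to zero. The construction is an existence result with possibly large readout weights, and we make no empirical claim for it.

Two questions remain. We do not know whether the classification exponent $m/(2s+\min(s,2))$ is sharp. It would also be useful to know which assumptions on the distribution of bags allow sparse codes to avoid these worst-case bounds.
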